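# How Narrow Can a Confidence Band for Mean Residual Life Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Wellner (2017) gave a confidence band for the mean residual life function whose width is of order $n^{1/2}/k$ at an age with $k$ survivors. We determine how far this can be reduced by any band that has asymptotic level $\beta$ at each fixed distribution with a positive density and a finite $r$-th moment, $r\ge2$. Uniformity of coverage is not assumed. On an open dense set of distributions, every such band has width at least of order $n^{1/r}/k$, with probability nearly $\beta$. For sequences of nondecreasing concave width profiles we give a necessary and sufficient condition for attainability. When only a finite variance is assumed, neither the order of the Hall–Wellner width in the tail nor the critical value for that profile can be improved. For $r>2$ we give an explicit band, much narrower in the tail, with exact limiting coverage.

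## 1. Introduction and summary

Fix $r\ge2$ and $0<\beta<1$. Let $\mathcal F_r$ be the set of d.f.'s on $\mathbb R^+=[0,\infty)$ with an a.e. positive density and a finite $r$-th moment. We observe independent $X_1,\dots,X_n$ with d.f. $F\in\mathcal F_r$. Their empirical d.f. is $\mathbb F_n$ and their maximum is $X_{nn}$. Write $\bar F=1-F$ and

$$
m(x)=E(X\mid X>x),\qquad e(x)=m(x)-x,\qquad \sigma^2(x)=\operatorname{Var}(X\mid X>x),\qquad \sigma=\sigma(0).
$$

Thus $e=e_F$ is the mean residual life function. We also use

$$
\tau^2(x)=\bar F(x)\sigma^2(x)=\min_c\int_{(x,\infty)}(y-c)^2\,dF(y),\qquad t(x)=\tau^2(x)/\sigma^2. \tag{1.1}
$$

The function $t$ decreases continuously and strictly from $1$ to $0$. Substituting $\mathbb F_n$ for $F$ in $e,\sigma(x),\sigma,\tau^2,t$ gives $\hat e_n,S_n(x),S_n,\hat\tau_n^2,\hat t_n$. The functions of $x$ among these are taken to be zero for $x\ge X_{nn}$. Let $k(x)=n\bar{\mathbb F}_n(x)$ be the number of survivors at age $x$.

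Hall and Wellner (2017), in work dating from 1979, showed under tail conditions that $n^{1/2}\bar{\mathbb F}_n(\hat e_n-e)$ converges to $\sigma\mathbb W(t(\cdot))$, where $\mathbb W$ is standard Brownian motion on $[0,1]$. They deduced the band

$$
\hat e_n(x)\pm aS_n n^{1/2}/k(x), \tag{1.2}
$$

and suggested using it while $k(x)\ge n^{1/2}$. The half-width is asymptotically $a\,t(x)^{-1/2}$ pointwise standard errors, a factor that tends to infinity with $x$. The discrepancy is visible in their data examples. We ask how much of it is avoidable.

A *band* is any sequence of Borel functions $L_n\le U_n$ of the sample and of $x$. The values $L_n=-\infty$ and $U_n=\infty$ are allowed, so that truncated bands and single intervals are included. Let $C_n(F)$ be the event that $L_n\le e_F\le U_n$ on $\mathbb R^+$; events of this form are universally measurable. The band has *level $\beta$ on a class $\mathcal C$* if

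$$
\liminf_{n\to\infty}P_F(C_n(F))\ge\beta\qquad\text{for each fixed }F\in\mathcal C. \tag{1.3}
$$

This is the sense in which (1.2) is valid. It involves no known bound on a moment and no uniformity in $F$.

In Section 2 we show that (1.3) on $\mathcal F_r$ forces a width of order $n^{1/r}/k(x)$ on an open dense set of distributions (Theorem 2.1). That set contains distributions with exactly exponential tails. Section 3 supplies two approximations.

Section 4 contains the main result, Theorem 4.1. Write a half-width as $\sigma q_n(t(x))n^{1/2}/k(x)$, with $q_n$ nondecreasing and $q_n(t)/t$ nonincreasing. It can be achieved at level $\beta$ on $\mathcal F_r$, within every factor greater than one, if and only if

$$
\liminf_n P(|\mathbb W|\le sq_n\text{ on }[0,1])\ge\beta\ \text{ for all }s>1,
\qquad\text{and}\qquad
\liminf_n n^{1/2-1/r}q_n(0)>0 .
$$

The necessity applies to bands with arbitrary centers. The second condition cannot be seen from the Gaussian limit. For $r=2$ it excludes every fixed profile vanishing at zero, including those within which $\mathbb W$ stays with high probability. Examples appear in Section 5. One shows that, for $r=2$, the suggested cut-off $k=n^{1/2}$ is exactly the order at which valid bands can no longer shrink for all exponentially tailed distributions.

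We close this section with related work. Yang (1978) treated $\hat e_n$ on compact intervals, and Csörgő, Csörgő and Horváth (1986) developed strong approximations. Closest to our question are Csörgő and Zitikis (1996). They obtained bands on the half line with weights depending on what is known about $F$, and proved optimality of their weight classes for the process $\hat e_n-e$. Bands on compact intervals are given by Zhao and Qin (2006) and Lo et al. (2015), and tail bands under regular variation by Das and Ghosh (2013). Iterated logarithm bands for $F$ itself are studied by Dümbgen and Wellner (2023).

Our use of a small, distant contamination comes from Bahadur and Savage (1956). Lower bounds under *uniform* coverage are known in neighboring problems; see Sasaki and Wang (2022) for extreme quantiles and Ma et al. (2026) for means with missing data. We dispense with uniformity by the classical category argument of Osgood and Baire; see Pfanzagl (2000) on the role of local uniformity for confidence limits. The Gaussian part of our lower bound adapts the Bayes method of Hájek and Le Cam to a growing number of parameters. We have not found earlier lower bounds for arbitrary bands for $e$ under (1.3).

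## 2. A lower bound for the width in the tail

Give $\mathcal F_r$ the metric $d(F,G)=\int_0^\infty(1+x^r)|f(x)-g(x)|\,dx$. For fixed $x$, both $e_F(x)$ and $\tau_F^2(x)$ are continuous in $F$.

Two elementary facts will be used repeatedly. First, for $F\in\mathcal F_r$ and $\delta>0$,

$$
\sup\{E(X^r\mid X>x):\bar F(x)\ge\delta/n\}=o(n). \tag{2.1}
$$

Indeed, the supremum is attained where $\bar F(x)=\delta/n$, and there it equals $(n/\delta)\int_x^\infty y^r\,dF(y)$. Thus $m(x)$ and $\sigma(x)$ are uniformly $o(n^{1/r})$ on this range.

Second, let $F^{z,\lambda}$ agree with $F$ on $[0,z]$ and have survival function $\bar F(z)\exp\{-(x-z)/\lambda\}$ for $x\ge z$. Since $z^r\bar F(z)\to0$,

$$
\sup_{0<\lambda\le1}d(F,F^{z,\lambda})\to0\qquad\text{as }z\to\infty. \tag{2.2}
$$

We call the d.f.'s $F^{z,1}$ *exponentially tailed*. They are dense in $\mathcal F_r$.

**Proposition 2.1.** *Let $\mathcal C$ be closed in $\mathcal F_r$. Let $A_n(G)$ be events determined by $X_1,\dots,X_n$ such that $\limsup_jA_n(G_j)\subset A_n(G)$ whenever $G_j\to G$ in $\mathcal C$. Suppose that $\liminf_nP_G(A_n(G))>\gamma$ for every $G\in\mathcal C$. Then each $F$ in an open dense subset of $\mathcal C$ has a neighborhood $\mathcal B$ in $\mathcal C$ and an integer $N$ such that*

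$$
P_G(A_n(G))\ge\gamma\qquad\text{for all }G\in\mathcal B,\ n\ge N.
$$

*Proof.* The densities with finite $r$-th moment form a closed subset of $L_1((1+x^r)dx)$. Those whose zero set meets $[0,j]$ in Lebesgue measure less than $1/j$ form a relatively open subset, as one sees by passing to a.e. convergent subsequences. The intersection of these subsets over $j$ is $\mathcal F_r$. Hence $\mathcal C$ is a $G_\delta$ in a complete metric space, and Baire's theorem holds in $\mathcal C$.

If $G_j\to G$, the laws of the sample converge in total variation. Fatou's lemma then shows that $G\mapsto P_G(A_n(G))$ is upper semicontinuous. The sets

$$
\{G\in\mathcal C:P_G(A_n(G))\ge\gamma\text{ for all }n\ge N\},\qquad N\ge1,
$$

are therefore closed, and they cover $\mathcal C$. By Baire's theorem the union of their interiors is dense. ∎

The events $C_n(G)$ have the required closure property.

**Proposition 2.2.** *Fix $n$, $F\in\mathcal F_r$, $0<p<1$, $\theta>0$ and an integer $J\ge1$. Put $G_0=F$ and $G_j=(1-p)F+p\,\mathrm{Exp}_{j\theta}$ for $1\le j\le J$, where $\mathrm{Exp}_\mu$ is the exponential d.f. with mean $\mu$. Then*

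$$
d(F,G_j)\le p\{2+E_FX^r+\Gamma(r+1)(J\theta)^r\}. \tag{2.3}
$$

*If $P_{G_j}(C_n(G_j))\ge\gamma$ for $0\le j\le J$, then with $P_F$-probability at least $\gamma-np-1/J$,*

$$
U_n(x)-\max\{L_n(x),e(x)\}\ge\frac{p\theta}{8\bar F(x)}
\quad\text{for all }x\text{ with }\bar F(x)\ge p,\ m(x)\le\theta/2. \tag{2.4}
$$

*Proof.* The bound (2.3) follows from the triangle inequality. For $j\ge1$,

$$
e_{G_j}(x)=e(x)+w_j\{j\theta-e(x)\},\qquad
w_j=\frac{p\exp\{-x/(j\theta)\}}{(1-p)\bar F(x)+p\exp\{-x/(j\theta)\}}.
$$

For $x$ as in (2.4), both $x$ and $e(x)$ are at most $\theta/2$. The weights $w_j$ are nondecreasing in $j$, and $w_1\ge p/(4\bar F(x))$. Hence

$$
e_{G_{j+1}}(x)-e_{G_j}(x)\ge w_1\theta/2\ge p\theta/(8\bar F(x)),\qquad 0\le j<J.
$$

So (2.4) holds whenever at least two of the events $C_n(G_0),\dots,C_n(G_J)$ occur.

Let $K$ be the number that occur. Probabilities under $F$ and $G_j$ differ by at most $np$, so $E_FK\ge(J+1)(\gamma-np)$. Since $K\le1+J\,1\{K\ge2\}$, the claim follows. ∎

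**Condition 1.** The class $\mathcal C$ is closed in $\mathcal F_r$, and $(1-p)F+p\,\mathrm{Exp}_\mu\in\mathcal C$ whenever $F\in\mathcal C$, $0<p<1$ and $\mu>0$.

This holds for $\mathcal F_r$ itself. It also holds for its subclasses of decreasing densities, of decreasing failure rates, and of mixtures of exponentials. The reason is that convexity, log-convexity and complete monotonicity of $\bar F$ are preserved by mixtures and limits.

**Theorem 2.1.** *Suppose that Condition 1 holds and that a band has level $\beta$ on $\mathcal C$. For every $\varepsilon>0$ there is an open dense subset of $\mathcal C$ such that each $F$ in it satisfies, for some $c>0$,*

$$
\liminf_{n\to\infty}P_F\Big(U_n(x)-\max\{L_n(x),e(x)\}\ge\frac{c\,n^{1/r}}{n\bar F(x)}\ \text{ for all }0\le x\le X_{nn}\Big)\ge\beta-\varepsilon. \tag{2.5}
$$

*Proof.* Put $\delta=\varepsilon/4$ and apply Proposition 2.1 to $C_n$ with $\gamma=\beta-\delta$. Take $F$ in the resulting open dense set, with its neighborhood $\mathcal B$.

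In Proposition 2.2 fix $J\ge1/\delta$ and let $p=\delta/n$ and $\theta=\kappa n^{1/r}$. By (2.3), a small enough $\kappa>0$ puts every $G_j$ in $\mathcal B$ for all large $n$. Then (2.4) has probability at least $\beta-3\delta$.

By (2.1), for large $n$ the restriction $\bar F(x)\ge p$ implies $m(x)\le\theta/2$. Also $P_F(\bar F(X_{nn})<p)\le np=\delta$. This gives (2.5) with $c=\delta\kappa/8$. ∎

It is known that

$$
\sup_{x<X_{nn}}n\bar F(x)/k(x)=O_p(1); \tag{2.6}
$$

see Wellner (1978). On $[0,X_{nn})$ we may therefore replace $n\bar F(x)$ by $k(x)$ in (2.5), with a smaller $c$ and an arbitrarily small loss of probability. For $r=2$ the lower bound then has exactly the form of (1.2).

## 3. Approximation on $\mathbb R^+$; estimation of the variance function

Put

$$
u_n=n^{2/r-1},\qquad g_x(y)=(y-m(x))1\{y>x\},
$$

$$
\mathbb Z_n'(x)=n^{-1/2}\sum_{i=1}^ng_x(X_i)=n^{1/2}\bar{\mathbb F}_n(x)\{\hat e_n(x)-e(x)\}.
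$$

For $x\le x'$, the difference $g_x-g_{x'}$ is constant on $(x',\infty)$. This gives the covariance formula of Hall and Wellner:

$$
\int g_x\,dF=0,\qquad\int g_xg_{x'}\,dF=\tau^2(x\vee x'). \tag{3.1}
$$

Define $z_n$ by $\bar F(z_n)=1/n$. By (2.1), $m(z_n)=o(n^{1/r})$ and $\tau^2(z_n)=o(u_n)$. Throughout, $\|\cdot\|$ is the supremum norm.

We use Theorem 1 of Mason and van Zwet (1987). It states that uniform empirical processes $\alpha_n$ and Brownian bridges $B_n$ can be constructed together so that, for universal positive constants $C_1,C_2,C_3$, all $1\le k\le n$ and all $y>0$,

$$
P\Big(\sup_{1-k/n\le u\le1}n^{1/2}|\alpha_n(u)-B_n(u)|>C_1\log k+y\Big)\le C_2\exp(-C_3y). \tag{3.2}
$$

**Proposition 3.1.** *If $F\in\mathcal F_r$, the sample can be constructed together with standard Brownian motions $\mathbb W_n$ so that*

$$
\sup_{x\ge0}|\mathbb Z_n'(x)-\sigma\mathbb W_n(t(x))|=o_p(u_n^{1/2}).
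$$

*Proof.* Apply (3.2) with $k=2^j\wedge n$ and $y=y_0+j$, and sum over $j\ge0$. This shows that

$$
K_n\equiv\sup_{0\le u\le1-1/n}\frac{n^{1/2}|\alpha_n(u)-B_n(u)|}{\{n(1-u)\}^{1/(2r)}}=O_p(1).
$$

Obtain the sample from the uniform variables by the quantile transformation. Then

$$
\mathbb Z_n'(x)-\mathbb Z_n'(0)=\int_0^x\alpha_n(F(y))\,dy+e(x)\alpha_n(F(x)).
$$

Replacing $\alpha_n$ by $B_n$ gives a continuous centered Gaussian process with the same covariance, which by (3.1) is $\sigma^2-\tau^2(x\wedge x')$. This process is therefore $\sigma\{\mathbb W_n(t(x))-\mathbb W_n(1)\}$ for a standard Brownian motion $\mathbb W_n$.

Let $R_n(x)=\mathbb Z_n'(x)-\sigma\mathbb W_n(t(x))$. Jensen's inequality gives $\bar F(y)\le EX^r/m(y)^r$, and $m(y)\ge\max\{y,e(y)\}$. Hence, uniformly in $x\le z_n$,

$$
n^{1/2}|R_n(x)-R_n(0)|\le K_n(nEX^r)^{1/(2r)}\Big\{\int_0^{z_n}y^{-1/2}dy+m(z_n)^{1/2}\Big\}=o_p(n^{1/r}).
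$$

Next, $g_x(X)=X-E(X\mid X\wedge x)$ a.s. Thus $\mathbb Z_n'(x)-\mathbb Z_n'(z_n)$, $x\ge z_n$, is a martingale with second moment at most $\tau^2(z_n)$. Also $E\,\mathbb Z_n'(z_n)^2=\tau^2(z_n)$. Doob's inequality and Brownian scaling give

$$
\sup_{x\ge z_n}|R_n(x)|=O_p(\tau(z_n))=o_p(u_n^{1/2}).
$$

Both bounds apply at $z_n$, so $R_n(0)=o_p(u_n^{1/2})$, and the result follows. ∎

In particular, (1.2) has limiting coverage $P(\|\mathbb W\|\le a)$ at every $F\in\mathcal F_2$. It is thus one of the bands to which Theorem 2.1 applies with $r=2$.

**Proposition 3.2.** *If $F\in\mathcal F_r$, then*

$$
\sup_{x\ge0}\frac{|\hat t_n(x)-t(x)|}{t(x)+u_n}\to_p0.
$$

*Proof.* Fix $0<\varepsilon<1$. Define $y_j$ by $t(y_j)=(1+\varepsilon)^{-j}$, stopping at the first $J$ with $t(y_J)\le\varepsilon u_n$. Write $\tau_j^2=\tau^2(y_j)$. Then $\sum_{j\le J}\tau_j^{-2}\le C/u_n$, with $C$ free of $n$, and $y_J\le z_n$ for large $n$.

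Both $t$ and $\hat t_n$ are monotone, $S_n\to_p\sigma$, and $\varepsilon$ is arbitrary. So it is enough to prove

$$
\max_{j\le J}|\hat\tau_n^2(y_j)/\tau_j^2-1|\to_p0. \tag{3.3}
$$

With $0/0=0$,

$$
\hat\tau_n^2(y_j)=\int g_{y_j}^2\,d\mathbb F_n-\Big(\int g_{y_j}\,d\mathbb F_n\Big)^2\Big/\bar{\mathbb F}_n(y_j).
$$

Conditioning on $k(y_j)$ shows that the subtracted term has mean at most $\sigma^2(y_j)/n$. By (2.1) this is $o(u_n)$ uniformly in $j$. After division by $\tau_j^2$ and summation over $j$, these terms contribute $o_p(1)$.

For the first term, truncate at $T=\delta n^{1/r}$, with $\delta>0$ fixed. We have $P(X_{nn}>T)\to0$, and $m(y_J)\le T$ for large $n$. The mean of $\int_{[0,T]}g_{y_j}^2\,d\mathbb F_n$ then differs from $\tau_j^2$ by at most $\int_T^\infty y^2\,dF=o(u_n)$. Its variance is at most $T^2\tau_j^2/n=\delta^2u_n\tau_j^2$. These variances, divided by $\tau_j^4$, sum to at most $C\delta^2$. Chebyshev's inequality, followed by $\delta\downarrow0$, proves (3.3). ∎

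## 4. Confidence bands for $e$: the attainable widths

A *profile* is a continuous nondecreasing function $q:[0,1]\to[0,\infty)$ with $q(t)/t$ nonincreasing. Every continuous, nonnegative, nondecreasing concave function is a profile. Profiles satisfy

$$
q(t')\le\max(1,t'/t)\,q(t),\qquad t>0. \tag{4.1}
$$

Put $Q(q)=P(|\mathbb W(t)|\le q(t)\text{ for all }0\le t\le1)$.

Fix cut-offs $a_n\ge0$ with $a_n=o(u_n)$, and let $\hat b_n=\mathbb F_n^{-1}(1-a_n)$. For $r=2$ any $a_n\to0$ is allowed. For every $r$, the choice $a_n=0$ gives $\hat b_n=X_{nn}$.

A sequence of profiles $q_n$ is *attainable* if for every $s>1$ there is a band of level $\beta$ on $\mathcal F_r$ such that, for each $F\in\mathcal F_r$, the event

$$
D_n(F)=\Big\{\frac{U_n(x)-L_n(x)}2\le\frac{s\,\sigma\,q_n(t(x))}{n^{1/2}\bar{\mathbb F}_n(x)}\ \text{ for all }0\le x<\hat b_n\Big\}
$$

has $P_F$-probability tending to one. The band (1.2) has the constant profile $a$.

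We begin with the construction.

**Proposition 4.1.** *Let $q_n$ be profiles with $q_n(0)\ge c_0u_n^{1/2}$ for large $n$, where $c_0>0$. Let $0<\eta\le1/2$ and $\tilde t_n=\hat t_n1\{\hat t_n\ge\eta u_n\}$. Consider the band*

$$
\hat e_n(x)\pm\frac{S_nq_n(\tilde t_n(x))}{n^{1/2}\bar{\mathbb F}_n(x)},\qquad0\le x<X_{nn}.
$$

*For every $F\in\mathcal F_r$ we have $q_n(\tilde t_n(x))\le(1+o_p(1))q_n(t(x))$ uniformly in $x$, and for every $0<\rho<1$,*

$$
\liminf_nP_F(C_n(F))\ge\liminf_nQ(\rho q_n)-P\big((2\eta)^{1/2}\|\mathbb W\|>c_0/2\big). \tag{4.2}
$$

*Proof.* By Proposition 3.2, $\hat t_n/t\to_p1$ uniformly on $\{x:\hat t_n(x)\ge\eta u_n\}$. By (4.1), the same is true of $q_n(\tilde t_n)/q_n(t)$. At all other $x$ we have $\tilde t_n(x)=0$. This proves the first assertion. Proposition 3.2 also shows that, with probability tending to one, all of these other $x$ satisfy $t(x)\le2\eta u_n$.

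Suppose now that $|\mathbb W_n|\le\rho q_n$ on $[0,1]$ and $|\mathbb W_n|\le q_n(0)/2$ on $[0,2\eta u_n]$. The error in Proposition 3.1 is $o_p(q_n(0))$. Hence on this event, uniformly in $x$,

$$
|\mathbb Z_n'(x)|\le\{\max(\rho,1/2)+o_p(1)\}\,S_nq_n(\tilde t_n(x)).
$$

This gives (4.2). ∎

**Condition 2a.** $\liminf_nQ(sq_n)\ge\beta$ for every $s>1$.

**Condition 2b.** $\liminf_nn^{1/2-1/r}q_n(0)>0$.

**Theorem 4.1.** *Let $r\ge2$, $0<\beta<1$ and $a_n=o(n^{2/r-1})$. A sequence of profiles is attainable if and only if it satisfies Conditions 2a and 2b.*

Two Gaussian inequalities enter the proof. Let $Y$ be a centered Gaussian element of a separable Banach space, and let $A$ be closed, convex and symmetric. Anderson's (1955) inequality, needed only in finite dimensions, states that $P(Y+y\in A)\le P(Y\in A)$ for every $y$. The inequality of Latała and Oleszkiewicz (1999) states that $P(Y\in A)\ge2\Phi(b)-1$ implies $P(Y\in sA)\ge2\Phi(sb)-1$ for $b\ge 0$ and $s\ge1$. Here $\Phi$ is the standard normal d.f.

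*Proof.* **Sufficiency.** Given $s>1$, put $s_1=s^{1/4}$. Condition 2a gives $\liminf Q(s_1q_n)\ge\beta$. By the Latała–Oleszkiewicz inequality, $\liminf Q(s_1^2q_n)>\beta$.

Apply Proposition 4.1 to the profiles $s_1^3q_n$, with $\rho=1/s_1$. For small enough $\eta$, which does not depend on $F$, the right side of (4.2) is at least $\beta$. Since $s_1^3<s$ and $S_n\to_p\sigma$, we also have $P_F(D_n(F))\to1$.

**Necessity: localization.** Fix $s>1$, a band as in the definition of attainability, and $0<\varepsilon<\beta/5$. Since $q_n$ is continuous, Proposition 2.1 applies to $D_n$ as well as to $C_n$. The two open dense sets intersect. So there are an open ball $\mathcal B$ in $\mathcal F_r$, with center $F_0$, and an $N$ such that

$$
P_G(C_n(G))\ge\beta-\varepsilon,\qquad P_G(D_n(G))\ge1-\varepsilon\qquad(G\in\mathcal B,\ n\ge N). \tag{4.3}
$$

By (2.2), choose $z>0$ so that all $F_0^{z,\lambda}$, $0<\lambda\le1$, lie in the concentric ball of half the radius. Their $r$-th moments are then bounded in $\lambda$.

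**Necessity of 2b.** Apply Proposition 2.2 to $F_0^{z,\lambda}$ at $x=z$, with a fixed $J\ge1/\varepsilon$, $p=\varepsilon/n$ and $\theta=\kappa n^{1/r}$. By (2.3), we can choose $\kappa>0$ so that all the contaminated d.f.'s lie in $\mathcal B$, for all $\lambda$ and all large $n$. Note that $m(z)\le z+1$ for every $\lambda$.

For $n$ beyond a threshold free of $\lambda$, we thus have, with probability at least $\beta-3\varepsilon$ under $F_0^{z,\lambda}$,

$$
U_n(z)-L_n(z)\ge\frac{\varepsilon\kappa n^{1/r-1}}{8\bar F_0(z)}.
$$

For such $n$, each of the events $D_n(F_0^{z,\lambda})$ and $\{\bar{\mathbb F}_n(z)\ge\bar F_0(z)/2>a_n\}$ has probability at least $1-\varepsilon$. Since $\beta>5\varepsilon$, the three events have a common point.

Let $\sigma_\lambda^2$ be the variance of $F_0^{z,\lambda}$. For this d.f., $\tau^2(z)=\bar F_0(z)\lambda^2$. Comparing the two bounds on the width gives

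$$
32s\,\sigma_\lambda\,q_n\big(\bar F_0(z)\lambda^2/\sigma_\lambda^2\big)\ge\varepsilon\kappa u_n^{1/2}.
$$

Let $\lambda\downarrow0$ with $n$ fixed. Then $\sigma_\lambda^2\to\operatorname{Var}_{F_0}(X\wedge z)>0$. Hence there is $c_0>0$ with $q_n(0)\ge c_0u_n^{1/2}$ for all large $n$, which is Condition 2b.

**Necessity of 2a.** From now on $F=F_0^{z,1}$, and quantities without a subscript refer to this $F$. Choose $0<\eta<t(z)$ so small that

$$
P\big(\eta^{1/2}\|\mathbb W\|>(s-1)c_0\big)\le\varepsilon. \tag{4.4}
$$

*Step 1: a submodel of growing dimension.* Put $\ell=\log n$ and $t_j=(1-\ell^{-2})^j$. Now let $J$ be the first index with $t_J\le\eta u_n$. Then $J\to\infty$, $J=O(\ell^3)$ and $t_J\sim\eta u_n$.

Define $x_j$ by $t(x_j)=t_j$. As $x_J>z$, we have $\bar F(x_J)=\sigma^2t_J$ and $m(x_J)=O(\ell)$. For $1\le j\le J$ set

$$
v_j=(t_{j-1}-t_j)^{1/2}=t_{j-1}^{1/2}/\ell,\qquad\phi_j=\frac{g_{x_{j-1}}-g_{x_j}}{\sigma v_j}.
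$$

By (3.1), the $\phi_j$ have mean zero and are orthonormal in $L_2(F)$. Since $\|g_{x_{j-1}}-g_{x_j}\|\le m(x_J)$,

$$
\delta_n\equiv J^4n^{-1/2}\max_j\|\phi_j\|=O(J^4\ell^2n^{-1/r}).
$$

Thus $\delta_n$ times any fixed power of $\ell$ or $J$ tends to zero.

For $h$ in the cube $H=[-J^3,J^3]^J$, let $F_h$ have density $f\,(1+n^{-1/2}h\cdot\phi)$, and write $P_h=P_{F_h}$. The density ratio lies in $[1-\delta_n,1+\delta_n]$. So do $\bar F_h/\bar F$ and, by (1.1), $\tau_{F_h}^2/\tau^2$. For large $n$, every $F_h$ belongs to $\mathcal B$.

For $0\le i<J$, (3.1) gives the exact identity

$$
\bar F_h(x_i)\{e_{F_h}(x_i)-e(x_i)\}=\int g_{x_i}\,dF_h=\sigma n^{-1/2}\Lambda_i(h),\qquad\Lambda_i(h)=\sum_{j>i}v_jh_j. \tag{4.5}
$$

Here $|\Lambda_i(h)|\le J^4t_i^{1/2}$. Define the statistics

$$
T_i=\sigma^{-1}n^{1/2}\bar F(x_i)\big\{\tfrac12(L_n(x_i)+U_n(x_i))-e(x_i)\big\},
$$

with $T_i=0$ if either limit is infinite.

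By Chebyshev's inequality, $\max_{i\le J}|\bar{\mathbb F}_n(x_i)/\bar F_h(x_i)-1|\le1/\ell$ except with $P_h$-probability $O(J\ell^2n^{-2/r})$, uniformly in $h$. On this event $x_J<\hat b_n$ for large $n$, because $a_n=o(u_n)$. If $C_n(F_h)$ and $D_n(F_h)$ also occur, then (4.1) and (4.5) give, for large $n$,

$$
|T_i-\Lambda_i(h)|\le s(1+o(1))q_n(t_i)+2\delta_nJ^4t_i^{1/2}\le w_i,\qquad w_i\equiv s^2q_n(t_i)+t_i^{1/2}/\ell .
$$

Hence, by (4.3),

$$
\inf_{h\in H}P_h\big(|T_i-\Lambda_i(h)|\le w_i\text{ for all }i<J\big)\ge\beta-2\varepsilon-o(1). \tag{4.6}
$$

*Step 2: a Bayes bound.* Give the parameter the uniform prior on $H$. In this step probabilities refer to the joint law of parameter and sample. Put

$$
\Delta=n^{-1/2}\sum_{i=1}^n\phi(X_i),\qquad\hat\Sigma=n^{-1}\sum_{i=1}^n\phi(X_i)\phi(X_i)^T.
$$

We have $|\log(1+u)-u+u^2/2|\le|u|^3$ for $|u|\le1/2$. So the log likelihood ratio of $F_h$ to $F$ differs from $h\cdot\Delta-\frac12h^T\hat\Sigma h$ by at most $\delta_nh^T\hat\Sigma h$.

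Whatever the true parameter in $H$, each entry of $\hat\Sigma-I$ has mean at most $\delta_n$ in absolute value and variance at most $2\delta_n^2$. Therefore

$$
E\sup_{h\in H}\big|h^T\hat\Sigma h-|h|^2\big|\le3J^8\delta_n\to0.
$$

Also $\delta_n|h|^2\le\delta_nJ^7\to0$. Consequently the log likelihood ratio equals

$$
\tfrac12|\Delta|^2-\tfrac12|h-\Delta|^2+o_p(1),\qquad\text{uniformly in }h\in H. \tag{4.7}
$$

Under $P_h$, the coordinate $\Delta_j$ has mean $h_j$ and variance at most $2$. So $\max_j|\Delta_j-h_j|\le J$ except with probability at most $2/J$. Under the prior, $\max_j|h_j|\le J^3-2J$ except with probability at most $2/J$. When both inequalities hold, the law $N(\Delta,I)$ gives $H$ mass at least $1-1/J$. Together with (4.7), this shows that the posterior density is everywhere at most $1+o_p(1)$ times the $N(\Delta,I)$ density.

The map $h\mapsto(\Lambda_i(h))_{i<J}$ is a linear bijection. Given the sample, the set of $h\in\mathbb R^J$ satisfying the inequalities in (4.6) is thus a translate of the symmetric convex set $\{h:|\Lambda_i(h)|\le w_i,\ i<J\}$. By Anderson's inequality, its $N(\Delta,I)$ measure is at most the $N(0,I)$ measure of the latter set.

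Under $N(0,I)$ the vector $(\Lambda_i)_{i<J}$ has the law of $(\mathbb W(t_i)-\mathbb W(t_J))_{i<J}$. Averaging (4.6) over the prior therefore yields

$$
P\big(|\mathbb W(t_i)-\mathbb W(t_J)|\le w_i\text{ for all }i<J\big)\ge\beta-2\varepsilon-o(1). \tag{4.8}
$$

*Step 3: from the grid to the interval.* We first show that, for some $c_1>0$ and all large $n$,

$$
q_n(t_i)\ge c_1t_i^{1/2},\qquad0\le i\le J. \tag{4.9}
$$

If $t_i\ge2t_J$, the probability in (4.8) is at most $2w_i(\pi t_i)^{-1/2}$, which gives (4.9). If $t_i<2t_J$, then $q_n(t_i)\ge c_0u_n^{1/2}\ge c_0(t_i/2)^{1/2}$.

Next, by Brownian scaling,

$$
\max_{i<J}\ \sup_{t_{i+1}\le t\le t_i}\frac{|\mathbb W(t)-\mathbb W(t_i)|}{t_i^{1/2}}=O_p\big((\log J)^{1/2}/\ell\big)=o_p(1).
$$

By (4.4), $|\mathbb W|\le(s-1)q_n(0)$ on $[0,t_J]$ with probability at least $1-\varepsilon$. By (4.1), $q_n(t_i)\le q_n(t)/(1-\ell^{-2})$ for $t\in[t_{i+1},t_i]$.

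Combine these facts with (4.8) and (4.9). With probability at least $\beta-3\varepsilon-o(1)$,

$$
|\mathbb W(t)|\le\{s^2+s-1+o(1)\}\,q_n(t)\qquad\text{for all }0\le t\le1.
$$

Since $s^2+s-1<s^3$, we get $\liminf Q(s^3q_n)\ge\beta-3\varepsilon$. As $\varepsilon$ and $s>1$ were arbitrary, Condition 2a follows. ∎

Since $Q(sq)\downarrow Q(q)$ as $s\downarrow1$, the case $r=2$ takes a simple form.

**Corollary 4.1** (Finite variance). *Let $r=2$ and $a_n\to0$. A fixed profile $q$ is attainable if and only if $Q(q)\ge\beta$ and $q(0)>0$. In particular, the smallest attainable constant profile is the Hall–Wellner critical value, the solution of $P(\|\mathbb W\|\le a)=\beta$.*

One may thus trade width between early and late ages by constant factors, but one cannot change its order in the tail. A higher moment does change the order.

**Corollary 4.2** (Higher moments). *Let $r>2$, $a>\sqrt2$, $c>0$ and $q^{(a)}(t)=a\{t\log\log(16/t)\}^{1/2}$. For every $F\in\mathcal F_r$, the band*

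$$
\hat e_n(x)\pm\left[aS_n(x)\Big\{\frac{\log\log(16/\hat t_n(x))}{k(x)}\Big\}^{1/2}+\frac{cS_nn^{1/r}}{k(x)}\right],\qquad0\le x<X_{nn}, \tag{4.10}
$$

*has coverage probability tending to $Q(q^{(a)})$. The first term is read as zero when $\hat t_n(x)=0$. Every limit in $(0,1)$ is obtained for some $a>\sqrt2$.*

*Proof.* Differentiation shows that $q^{(a)}$ is a profile. The function $a\mapsto Q(q^{(a)})$ is log-concave, because Gaussian measures are log-concave (Borell, 1974). It is positive for $a>\sqrt2$, by the law of the iterated logarithm and the Markov property, and hence is continuous there. It tends to $1$ as $a\to\infty$. It tends to $0$ as $a\downarrow\sqrt2$, by Kolmogorov's integral test. This proves the last assertion.

The half-width in (4.10) is $S_nq_n(\hat t_n)/(n^{1/2}\bar{\mathbb F}_n)$, with $q_n=q^{(a)}+cu_n^{1/2}$. So the band contains that of Proposition 4.1 for every $\eta$. Letting $\eta\downarrow0$ and $\rho\uparrow1$ in (4.2) shows that the lower limit of the coverage is at least $Q(q^{(a)})$.

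On any fixed $[0,x]$, we have $S_nq_n(\hat t_n)\to_p\sigma q^{(a)}(t)$ uniformly, since $u_n\to0$. By Proposition 3.1, the upper limit of the coverage is at most $P(|\mathbb W|\le q^{(a)}\text{ on }[t(x),1])$. Now let $x\to\infty$. ∎

## 5. Examples

In the first two examples, $k_n\to\infty$ are integers with $k_n=o(n)$, and $\xi_n$ is the $(k_n+1)$-th largest observation. Then $k(\xi_n)=k_n$ and $n\bar F(\xi_n)/k_n\to_p1$.

**Example 5.1** (How far a shrinking band can reach). *There is a band of level $\beta$ on $\mathcal F_r$ whose maximal width on $[0,\xi_n]$ tends to zero in probability at every exponentially tailed $F$ if and only if $k_n/n^{1/r}\to\infty$.*

For necessity, apply Theorem 2.1 with $\varepsilon=\beta/2$. Its open dense set contains an exponentially tailed $F$. At that $F$, the width at $\xi_n$ is at least a constant times $n^{1/r}/k_n$, with probability bounded away from zero.

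For sufficiency, use Theorem 4.1 with $a_n=0$ and $q_n=q^{(a)}+u_n^{1/2}$, where $Q(q^{(a)})=\beta$. An exponentially tailed $F$ has $t(x)=O(\bar F(x))$. By (2.6) and (4.1), the maximal width on $[0,\xi_n]$ is

$$
O_p\big\{(\log\log n/k_n)^{1/2}+n^{1/r}/k_n\big\}.
$$

For $r=2$ the threshold is $n^{1/2}$, the cut-off suggested by Hall and Wellner.

**Example 5.2** (A single interval). Consider any interval for $e(\xi_n)$ whose length is $O_p(k_n^{-1/2})$ at every exponentially tailed $F$. The usual normal interval, based on the standard error $S_n(\xi_n)k_n^{-1/2}$, is of this kind. If $k_n=o(n^{2/r})$, then $k_n^{-1/2}=o(n^{1/r}/k_n)$. By Theorem 2.1, the interval has no positive level on $\mathcal F_r$. At $k_n\sim n^{1/2}$, therefore, no moment assumption of order less than four can justify such an interval.

**Example 5.3** (Equal precision). Let $r>2$, $c>0$, $\lambda_n\ge0$ and $q_n(t)=\lambda_nt^{1/2}+cu_n^{1/2}$. The first term corresponds to $\lambda_n$ pointwise standard errors at every age. *This sequence is attainable if and only if*

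$$
\liminf_n\lambda_n/(2\log\log n)^{1/2}\ge1.
$$

To see this, recall that for each fixed $b>0$,

$$
\sup_{n^{-b}\le t\le1}|\mathbb W(t)|/(2t\log\log n)^{1/2}\to_p1
$$

(Darling and Erdős, 1956). If the lower limit is at least one, apply this on $[u_n^2,1]$. On $[0,u_n^2]$ we have $\sup|\mathbb W|=o_p(u_n^{1/2})$. Hence $Q(sq_n)\to1$ for every $s>1$.

If the lower limit is less than one, use $q_n(t)\le(\lambda_n+c)t^{1/2}$ on $[u_n,1]$. It gives $Q(sq_n)\to0$ along a subsequence, for some $s>1$. Theorem 4.1 now yields both directions. No other choice of center can lower the constant $\sqrt2$.

**Example 5.4** (The exceptional set). Theorem 2.1 cannot hold at every $F$. Fix $F_0$ and any band of level $\beta$ on $\mathcal F_r$. In the manner of Hodges' estimator, replace the band by $L_n=U_n=e_{F_0}$ whenever $\|\mathbb F_n-F_0\|\le n^{-1/4}$. The probability of replacement tends to one at $F_0$ and to zero at every other $F$. So the new band still satisfies (1.3), and at $F_0$ its width is zero with probability tending to one. By Theorem 2.1, no such device can work at all exponentially tailed distributions at once.
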